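# Sharp error bounds for generalized least squares problems with separate budgets of matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem

$$\min\,(Ax-b)^{\mathrm T}W^{-1}(Ax-b)$$

is studied in exact arithmetic when the symmetric positive definite matrix $W$ is available only through products. Intervals containing the eigenvalues of $W$ and the nonzero singular values of the preconditioned matrix $A$ are assumed known. A conjugate gradient method is given whose steps use one product with $W$ and any chosen number of products with $A$ and $A^{\mathrm T}$. Its error bound corrects and extends that of Yuan and Iusem. With $k$ products with $W$ and $L$ products with each of $A$ and $A^{\mathrm T}$, a Chebyshev form of the method has error at most $18e^{-\Phi(k,L)}$ times the initial residual, for an explicit function $\Phi$. No deterministic method restricted to these products can guarantee less than $e^{-\Phi(k,L)}$ in all dimensions.

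*Keywords:* Generalized least squares; Conjugate gradient method; Polynomial preconditioning; Lower bounds

*AMS classifications:* 65F10, 65F20, 65Y20

## 1. Introduction

Yuan and Iusem [15] reduced the generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^{\mathrm T}W^{-1}(Ax-b),\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $W$ symmetric positive definite, to a positive definite system of order $m-n$. Unlike the direct method of Paige [11], their method does not factorize $W$. Suppose that the first $n$ rows of $A$ form a nonsingular matrix $A_1$, and let $A_2$ contain the other rows. Put $P=A_2A_1^{-1}$ and $Z=(-P,\ I)^{\mathrm T}$.

**Algorithm 1.1** (Yuan and Iusem).

1. Factorize $A_1$.
2. Compute the conjugate gradient iterates $y^{(s)}$ for $Z^{\mathrm T}WZy=Z^{\mathrm T}b$, with $y^{(0)}=0$.
3. Recover $x^{(s)}$ from the first $n$ equations of $Ax=b-WZy^{(s)}$.

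Write $\|v\|_H=(v^{\mathrm T}Hv)^{1/2}$ and $\operatorname{err}(x)=\|A(x-x^*)\|_{W^{-1}}$, where $x^*$ solves (1.1). Theorem 3.4 of [15], modelled on a bound of Freund [4] for $W=I$, states that

$$\operatorname{err}(x^{(s)})\le\frac{2\varrho^s}{1+\varrho^{2s}}\operatorname{err}(x^{(0)}),\qquad \varrho=\frac{\sqrt{(1+\alpha^2)\beta}-1}{\sqrt{(1+\alpha^2)\beta}+1}.\tag{1.2}$$

Here $\alpha=\|P\|_2$ and $\beta$ is the condition number of $W$. Related methods appear in [3, 16].

This result has two shortcomings. First, (1.2) does not hold for the vectors recovered in step 3. Take $W=I$, $A=(1,2,0)^{\mathrm T}$ and $b=(0,1,5)^{\mathrm T}$. Then

$$x^*=\tfrac25,\qquad x^{(0)}=0,\qquad y^{(1)}=\tfrac{13}{15}(1,5)^{\mathrm T},\qquad x^{(1)}=\tfrac{26}{15}.$$

The error is multiplied by $10/3$, while (1.2) allows $2/3$. The reason is that Eq. (3.15) of [15] treats $Zy^{(s)}$ as $W^{-1}(b-Ax^{(s)})$, which is correct only at the solution.

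Second, the algorithm uses equally many products with $W$, $P$ and $P^{\mathrm T}$, although their costs may be very different. We therefore ask for the best error bound when the numbers of products are prescribed separately.

Replacing $A$ by $AR^{-1}$ and $x$ by $Rx$, for a nonsingular preconditioner $R$, does not change the error. After this substitution and scaling, we assume throughout that

$$I\preceq W\preceq\beta I,\qquad\text{the nonzero singular values of }A\text{ lie in }[1,\sqrt\chi\,],\tag{1.3}$$

with known $\beta,\chi>1$. The rank of $A$ is arbitrary. The choice $R=A_1$ gives $A=\binom IP$ and allows $\chi=1+\alpha^2$.

The closest earlier work concerns minimization under affine constraints. It applies here because $x^*$ is a multiplier for minimizing $\frac12r^{\mathrm T}Wr-b^{\mathrm T}r$ subject to $A^{\mathrm T}r=0$. Building on Scaman et al. [14], Salim, Condat, Kovalev and Richtárik [13] reach accuracy $\epsilon$ with $O(\sqrt\beta\ln(1/\epsilon))$ products with $W$ and $O(\sqrt{\beta\chi}\ln(1/\epsilon))$ products with $A$ and $A^{\mathrm T}$. They also prove that each of these orders is necessary for methods whose iterates stay in the span of the computed vectors. Further algorithms are given in [2, 8, 10]. The bounds of [13] leave constant factors in the exponent of the error undetermined, and do not say how one kind of product can be exchanged for the other.

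We determine this exchange. Define

$$\tau=\operatorname{artanh}\frac1{\sqrt\chi},\qquad F(\ell)=2\operatorname{artanh}\frac{\tanh(\ell\tau)}{\sqrt\beta},\tag{1.4}$$

and, for integers $k\ge0$ and $L\ge1$,

$$\Phi(k,L)=\max\Big\{\sum_{i=0}^kF(\ell_i):\ \ell_i\in\{0,1,2,\dots\},\ \sum_{i=0}^k\ell_i=L\Big\}.\tag{1.5}$$

A *$(k,L)$-method* is a deterministic procedure which receives $m,n,b,\beta,\chi$ and returns a vector $x$. It has access to the matrices only through at most $k$ products with $W$, at most $L$ with $A$ and at most $L$ with $A^{\mathrm T}$. The vectors multiplied and the order of the products may depend in any way on earlier results.

Let $\varepsilon(k,L)$ be the infimum, over these methods, of the supremum of $\operatorname{err}(x)/\|b\|_{W^{-1}}$ over problems of all sizes satisfying (1.3) and $b\neq0$. Our main result is

$$e^{-\Phi(k,L)}\le\varepsilon(k,L)\le18\,e^{-\Phi(k,L)}\qquad\text{for all }k,L,\beta,\chi.\tag{1.6}$$

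For comparison, $\varrho=e^{-F(1)}$ when $\chi=1+\alpha^2$. For the smaller class of matrices $A=\binom IP$, we prove the lower bound with $L+k+1$ in place of $L$.

Section 2 constructs the algorithm. Section 3 proves a valid form of (1.2), with $\coth^2(\ell\tau)$ in place of $1+\alpha^2$, and the upper bound in (1.6). Section 4 compares the algorithm with all $(k,L)$-methods. Section 5 discusses consequences and limitations.

## 2. Preconditioned conjugate gradient algorithm

We embed $W$ in a matrix whose inverse is explicit. Put

$$M=\frac{(1+\beta)I-W}{\beta},\qquad D=\big[(W-I)(\beta I-W)\big]^{1/2}.$$

These matrices commute with $W$, and

$$M-W^{-1}=\beta^{-1}D^2W^{-1}\succeq0.\tag{2.1}$$

Hence the following two matrices are inverse to each other:

$$\widehat W=\begin{pmatrix}W&D\\D&\beta M\end{pmatrix},\qquad \widehat W^{-1}=\begin{pmatrix}M&-D/\beta\\-D/\beta&W/\beta\end{pmatrix}.$$

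Since $\widehat W+\beta\widehat W^{-1}=(1+\beta)I$, every eigenvalue of $\widehat W$ is $1$ or $\beta$. Up to a shift and a scaling, $\widehat W$ is the dilation of Halmos [6].

Consider the enlarged problem

$$\min_z\|\widehat b-\widehat Az\|_{\widehat W^{-1}},\qquad \widehat A=\begin{pmatrix}A&0\\0&-I\end{pmatrix},\qquad \widehat b=\binom b0.\tag{2.2}$$

We use only vectors $z=(x,Dr)$ and store $r$, so that $D$ is never computed. With $g=b-Ax-Wr$,

$$\widehat b-\widehat Az=\widehat W\binom r0+\binom g0,\qquad \widehat A^{\mathrm T}\widehat W^{-1}(\widehat b-\widehat Az)=\binom{A^{\mathrm T}(r+Mg)}{Dg/\beta}.\tag{2.3}$$

In particular, $z^*=(x^*,Dr^*)$ solves (2.2), where $r^*=W^{-1}(b-Ax^*)$.

For a direction $d=(p,Dq)$, put $v=Ap+Wq$. Then $\widehat Ad=\binom v0-\widehat W\binom q0$, and therefore

$$\|\widehat Ad\|^2_{\widehat W^{-1}}=v^{\mathrm T}Mv-2v^{\mathrm T}q+q^{\mathrm T}Wq.\tag{2.4}$$

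Next we introduce a Chebyshev preconditioner, as in [7, 13, 14]. Let $T_\ell$ and $U_\ell$ be the Chebyshev polynomials of the first and second kind. Note that $\cosh2\tau=(\chi+1)/(\chi-1)$. For an integer $\ell\ge1$, define

$$\delta_\ell=\frac1{\cosh(2\ell\tau)},\qquad \varphi_\ell(t)=\frac1t\Big[1-\delta_\ell\,T_\ell\Big(\frac{\chi+1-2t}{\chi-1}\Big)\Big],\qquad G_\ell=\varphi_\ell(A^{\mathrm T}A).$$

The polynomial $\varphi_\ell$ has degree $\ell-1$ and is positive on $\{0\}\cup[1,\chi]$. Thus $G_\ell$ is positive definite. Moreover,

$$|1-t\varphi_\ell(t)|\le\delta_\ell\quad(1\le t\le\chi),\qquad \frac{1+\delta_\ell}{1-\delta_\ell}=\coth^2(\ell\tau).\tag{2.5}$$

By (2.3) and (2.4), the conjugate gradient method for the normal equations of (2.2), with residuals multiplied by $\widehat G=\operatorname{diag}(G_\ell,I)$, takes the following form.

**Algorithm 2.1.**

1. Choose $\ell\ge1$ and initial vectors $x,r$. Set $g=b-Ax-Wr$, $f=Wg$, $p=0$, $q=w=0$ and $\omega_0=0$.
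2. For $i=0,1,\dots$, stopping if $\rho_i=0$, compute

$$\begin{aligned}
&h=A^{\mathrm T}\big(r+[(1+\beta)g-f]/\beta\big),\qquad \tilde h=G_\ell h,\\
&\rho_i=h^{\mathrm T}\tilde h+(f-g)^{\mathrm T}(\beta g-f)/\beta^2,\qquad \omega_i=\rho_i/\rho_{i-1}\quad(i\ge1),\\
&p\leftarrow\tilde h+\omega_ip,\qquad q\leftarrow g/\beta+\omega_iq,\qquad w\leftarrow f/\beta+\omega_iw,\\
&v=Ap+w,\qquad u=Wv,\\
&\lambda_i=\rho_i\big/\big(v^{\mathrm T}[(1+\beta)v-u]/\beta-2v^{\mathrm T}q+q^{\mathrm T}w\big),\\
&x\leftarrow x+\lambda_ip,\qquad r\leftarrow r+\lambda_iq,\qquad g\leftarrow g-\lambda_iv,\qquad f\leftarrow f-\lambda_iu.
\end{aligned}$$

The recurrences preserve $g=b-Ax-Wr$, $f=Wg$ and $w=Wq$. A step costs one product with $W$ and $\ell$ products with each of $A$ and $A^{\mathrm T}$. If $\rho_i=0$, then $x$ solves (1.1).

We shall also use the *Chebyshev form* of the algorithm. In it, $\lambda_i$ and $\omega_i$ are the predetermined coefficients of the Chebyshev iteration [12, Chapter 12] for the interval

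$$[a_-,a_+]=[(1-\delta_\ell)/\beta,\ 1+\delta_\ell].\tag{2.6}$$

Then $u$ is not needed, and the one product with $W$ is spent on $f=Wg$ at the beginning of each step. Thus, when $x,r,g$ are given, $s$ steps in Chebyshev form need $s$ products with $W$. They need only $s-1$ if $g=0$ initially.

## 3. Error bound

We first record properties of $F$, identify the quantity which the algorithm reduces, and construct starting vectors. Put $\theta=2\operatorname{artanh}(1/\sqrt\beta)$.

**Lemma 3.1.** *The function $F$ is increasing and concave on $[0,\infty)$, with $F(0)=0$, $F(\ell)<\theta$ and $F(\ell)\le2\ell\tau$. The maximum in (1.5) is attained when the $\ell_i$ differ by at most one.*

**Proof.** The derivative

$$F'(\ell)=\frac{2\tau\sqrt\beta}{1+(\beta-1)\cosh^2(\ell\tau)}$$

is positive, decreasing and at most $2\tau$. The inequality $F<\theta$ follows from (1.4). The last assertion follows from concavity. □

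**Lemma 3.2.** *For $z=(x,Dr)$, let $\mathcal E(x,r)=\|\widehat A(z-z^*)\|_{\widehat W^{-1}}$. Then, with $g=b-Ax-Wr$,*

$$\mathcal E(x,r)^2=\operatorname{err}(x)^2+g^{\mathrm T}(M-W^{-1})g\ \ge\ \operatorname{err}(x)^2.\tag{3.1}$$

**Proof.** By (2.3),

$$\|\widehat b-\widehat Az\|^2_{\widehat W^{-1}}=r^{\mathrm T}Wr+2r^{\mathrm T}g+g^{\mathrm T}Mg=\|b-Ax\|^2_{W^{-1}}+g^{\mathrm T}(M-W^{-1})g.$$

Subtract the same identity at $z^*$, where $g=0$, and apply Pythagoras' theorem to both least squares problems. The inequality follows from (2.1). □

**Lemma 3.3.** (a) *For every integer $j\ge0$, $j$ products with $W$ suffice to compute a vector $r$, together with $g=b-Wr$, such that*

$$\mathcal E(0,r)\le\coth((j+1)\theta)\,\|b\|_{W^{-1}}.$$

(b) *For $\ell\ge1$, the vectors $x=G_\ell A^{\mathrm T}b$ and $g=b-Ax$ need $\ell$ products with each of $A$ and $A^{\mathrm T}$ and none with $W$, and*

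$$\mathcal E(x,0)\le\sqrt{4\beta+(\sqrt\beta+1)^2}\;e^{-F(\ell)}\|b\|_{W^{-1}}.$$

**Proof.** (a) Let $\eta(t)=(1+\beta-2t)/(\beta-1)$, so that $\eta(0)=\cosh\theta$. Put $\pi(t)=U_j(\eta(t))/U_j(\cosh\theta)$ and $\psi(t)=(1-\pi(t))/t$. Take $r=\psi(W)b$, which gives $g=\pi(W)b$. Both vectors are combinations of $b,Wb,\dots,W^jb$. For $1\le t\le\beta$,

$$\frac{(t-1)(\beta-t)}{\beta}\,\pi(t)^2=\frac{(1-\eta(t)^2)\,U_j(\eta(t))^2}{\sinh^2((j+1)\theta)}\le\frac1{\sinh^2((j+1)\theta)}.$$

Now use (2.1), (3.1) and $\operatorname{err}(0)\le\|b\|_{W^{-1}}$.

(b) Write $b=b'+b''$ with $b'\in\operatorname{range}A$ and $A^{\mathrm T}b''=0$. By (2.5), $g=g'+b''$ with $\|g'\|_2\le\delta_\ell\|b'\|_2$.

By (2.3), $\mathcal E(x,0)$ is the length of the projection of $\binom g0$ on $\operatorname{range}\widehat A$, in the inner product defined by $\widehat W^{-1}$. In this inner product, $\widehat W\binom{b''}0$ is orthogonal to that range. Since the eigenvalues of $\widehat W$ are $1$ and $\beta$,

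$$\begin{aligned}\mathcal E(x,0)&\le\Big\|\binom{g'}0\Big\|_{\widehat W^{-1}}+\Big\|\Big(I-\frac{\widehat W}{\sqrt\beta}\Big)\binom{b''}0\Big\|_{\widehat W^{-1}}\\
&\le\delta_\ell\|b'\|_2+(1-\beta^{-1/2})\|b''\|_2\\
&\le\sqrt{\beta\delta_\ell^2+(\sqrt\beta-1)^2}\;\|b\|_{W^{-1}}.\end{aligned}$$

Lemma 3.1 gives $\delta_\ell\le2e^{-F(\ell)}$ and $\sqrt\beta-1=(\sqrt\beta+1)e^{-\theta}\le(\sqrt\beta+1)e^{-F(\ell)}$. □

The next theorem takes the place of (1.2).

**Theorem 3.4.** *Under (1.3), the iterates of Algorithm 2.1, in either form, satisfy*

$$\operatorname{err}(x^{(s)})\le\mathcal E(x^{(s)},r^{(s)})\le\frac{\mathcal E(x^{(0)},r^{(0)})}{\cosh(sF(\ell))}.\tag{3.2}$$

*If $Wr^{(0)}=b-Ax^{(0)}$, then (1.2) holds for these iterates with $\coth^2(\ell\tau)$ in place of $1+\alpha^2$.*

**Proof.** We use the classical Chebyshev estimate [12, Chapters 6 and 12]. Consider a consistent positive semidefinite system whose preconditioned matrix has its nonzero eigenvalues in $[a_-,a_+]$, with $0<a_-<a_+$. Then $s$ conjugate gradient or Chebyshev steps divide the energy seminorm of the error by at least $T_s\big((a_++a_-)/(a_+-a_-)\big)$.

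By (2.5), the squares of the nonzero singular values of $\widehat A\widehat G^{1/2}$ lie in $[1-\delta_\ell,1+\delta_\ell]$. Also $\beta^{-1}I\preceq\widehat W^{-1}\preceq I$. Hence the nonzero eigenvalues of $\widehat G^{1/2}\widehat A^{\mathrm T}\widehat W^{-1}\widehat A\widehat G^{1/2}$ lie in the interval (2.6). For this interval,

$$\frac{a_+}{a_-}=\beta\coth^2(\ell\tau)=\coth^2\frac{F(\ell)}2,\qquad \frac{a_++a_-}{a_+-a_-}=\cosh F(\ell).$$

This proves the second inequality in (3.2). The first inequality and the last assertion follow from Lemma 3.2. □

The next result allows arbitrary budgets and needs no given starting vectors.

**Theorem 3.5.** *For all $k\ge0$ and $L\ge1$ there is a $(k,L)$-method such that, under (1.3),*

$$\operatorname{err}(x)\le18\,e^{-\Phi(k,L)}\|b\|_{W^{-1}}.$$

**Proof.** Choose maximizers $\ell_0\ge\dots\ge\ell_k$ in (1.5) which differ by at most one. Given $x,r,g$ and $0\le j\le k$, we can perform steps in Chebyshev form with the parameters $\ell_{j+1},\dots,\ell_k$. We omit zero parameters and restart when the parameter changes. There are at most two runs, and $\mathcal E$ does not depend on $\ell$. By (3.2), these steps multiply $\mathcal E$ by at most

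$$4\exp\Big(-\Phi(k,L)+\sum_{i=0}^jF(\ell_i)\Big).\tag{3.3}$$

They use at most $k-j$ products with $W$ and at most $L-\ell_0$ with each of $A$ and $A^{\mathrm T}$.

If $\beta<3$, start from Lemma 3.3(b) with $\ell=\ell_0$, and apply (3.3) with $j=0$. The resulting constant is at most $4\sqrt{16+2\sqrt3}<18$.

If $\beta\ge3$, then $\theta\le\ln(2+\sqrt3)$. Let $j\ge0$ be the least integer for which $t=(j+1)\theta\ge\frac12$. Either $j=0$ or $t<1$, so $t\le\ln(2+\sqrt3)$.

When $k<j$, we have $\Phi(k,L)\le j\theta<\frac12$, and $x=0$ suffices. Otherwise, start from Lemma 3.3(a) and apply (3.3). Since $F<\theta$, the constant is at most $4e^t\coth t$. The function $t+\ln\coth t$ is convex, and $e^t\coth t<4.5$ at both $t=\frac12$ and $t=\ln(2+\sqrt3)$. So the constant is again below $18$. □

## 4. Comparison results

We now show that no other choice of vectors, and no other order of the products, gives a larger exponent. The first lemma is the rotation device used by Nemirovsky [9].

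Let $\mathcal H=\mathcal H^1\oplus\mathcal H^2$ be an orthogonal sum of Euclidean spaces. Call a subspace *split* if it is the sum of its intersections with $\mathcal H^1$ and $\mathcal H^2$.

**Lemma 4.1.** *Let $v_1,\dots,v_j$ lie in a split subspace $\mathcal S$ with $\dim(\mathcal S\cap\mathcal H^i)>j$ for $i=1,2$. For every $v\in\mathcal H$, some orthogonal map $\operatorname{diag}(O_1,O_2)$ fixes $v_1,\dots,v_j$ and sends $v$ into $\mathcal S$.*

**Proof.** For each $i$, the components of $v_1,\dots,v_j$ in $\mathcal H^i$ span a proper subspace of $\mathcal S\cap\mathcal H^i$. Let $O_i$ be the identity on this subspace. On its orthogonal complement in $\mathcal H^i$, choose $O_i$ to send the corresponding component of $v$ into $\mathcal S$. □

Our model problems use a path, as is usual in lower bounds [14]. The additional ingredient is a weight matrix which reflects segments of the path. The segments can be chosen while the method runs.

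Fix $\zeta>0$, and put $\alpha=\sqrt{\chi-1}$ and $\gamma=\frac12\sqrt{\chi/\beta}$. For $x=(x_0,\dots,x_L)$, use the scaled coordinates

$$\xi_0=\frac{x_0}{\sqrt{\zeta\gamma+1/2}},\qquad \xi_i=x_i\quad(0<i<L),\qquad \xi_L=\sqrt2\,x_L.$$

Define $Ax\in\mathbb R^{1+3L}$ to have the leading entry $\sqrt{\zeta\gamma}\,\xi_0$, followed by the blocks

$$\Big(\frac{\xi_{i-1}}{\sqrt2},\ \frac{\xi_i}{\sqrt2},\ \frac\alpha2(\xi_{i-1}-\xi_i)\Big),\qquad i=1,\dots,L.\tag{4.1}$$

Then

$$\|x\|_2^2\le\|Ax\|_2^2=\|x\|_2^2+\frac{\alpha^2}4\sum_{i=1}^L(\xi_{i-1}-\xi_i)^2\le\chi\|x\|_2^2.\tag{4.2}$$

Choose a set of *cuts* in $\{0,\dots,L\}$ containing $0$ and $L$. Consecutive cuts $t<t'$ determine a *segment* of length $t'-t$, made of blocks $t+1,\dots,t'$. On this segment, let $S$ move the entries $(z_1,z_2,z_3)$ of block $i$ to block $t+t'+1-i$ as $(z_2,z_1,-z_3)$. Thus $S$ is a symmetric involution, and applying it to $Ax$ amounts to reversing $\xi_t,\dots,\xi_{t'}$. On each segment put

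$$W=\beta\,\frac{I+S}2+\frac{I-S}2.$$

Let $b$ be the unit vector of the leading entry, and set $Wb=b$. This problem satisfies (1.3). Only $W$ depends on the cuts.

**Lemma 4.2.** *Let $\Theta=\sum F(\ell)$, where $\ell$ runs over the lengths of all the segments, and let $\sigma=\tanh\Theta$. Then*

$$\operatorname{err}(0)^2=\frac\zeta{\zeta+\sigma},\qquad \operatorname{err}(x)^2\ge\frac{\zeta(1-\sigma^2)}{(1+\zeta\sigma)(\zeta+\sigma)}\quad\text{whenever }x_L=0.\tag{4.3}$$

**Proof.** Consider one segment and renumber its variables as $\xi_0,\dots,\xi_\ell$. Its contribution to $\|Ax\|_2^2$ is

$$Q(\xi)=\frac{\chi-1}4\sum_{i=1}^\ell\big[(\xi_{i-1}^2+\xi_i^2)\cosh2\tau-2\xi_{i-1}\xi_i\big].$$

Its contribution to $\|Ax\|_{W^{-1}}^2$ is $\beta^{-1}Q(\xi^+)+Q(\xi^-)$, where $\xi_i^\pm=(\xi_i\pm\xi_{\ell-i})/2$.

For fixed end values, the minimizer of $Q$ satisfies $\xi_{i-1}+\xi_{i+1}=2\xi_i\cosh2\tau$. For the end values $(1,1)$ and $(1,-1)$, the minimizers are respectively

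$$\xi_i=\frac{\cosh((\ell-2i)\tau)}{\cosh(\ell\tau)},\qquad \xi_i=\frac{\sinh((\ell-2i)\tau)}{\sinh(\ell\tau)}.$$

In both cases, summation by parts gives $Q=\frac12(\chi-1)(\cosh2\tau-\xi_1)$. Since $(\chi-1)\sinh2\tau=2\sqrt\chi$, the two minima are $\sqrt\chi\tanh(\ell\tau)$ and $\sqrt\chi\coth(\ell\tau)$.

The parts $\xi^+$ and $\xi^-$ vary independently. Hence, for end values $u,v$ and with $F=F(\ell)$, the least weighted contribution of the segment is

$$\frac\gamma2\Big[(u+v)^2\tanh\frac F2+(u-v)^2\coth\frac F2\Big]=\gamma\,\frac{(u^2+v^2)\cosh F-2uv}{\sinh F}.\tag{4.4}$$

The right side is also the minimum of $\gamma\int_0^F(\phi'^2+\phi^2)$ subject to $\phi(0)=u$ and $\phi(F)=v$. Place these intervals end to end and minimize over the values at the interior cuts. It follows that the least contribution of all segments together is (4.4) with $\Theta$ in place of $F$, $u=\xi_0$ and $v=\xi_L$.

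This contribution equals $Yu^2$, where $Y=\gamma\sigma$ for the best $v$, and $Y=\gamma/\sigma$ for $v=0$. Adding the leading entry gives

$$\min_u\big[(1-\sqrt{\zeta\gamma}\,u)^2+Yu^2\big]=\frac Y{\zeta\gamma+Y}.$$

So the minimum of $\|b-Ax\|^2_{W^{-1}}$ is $\sigma/(\zeta+\sigma)$ over all $x$, and is $1/(1+\zeta\sigma)$ subject to $x_L=0$. Its value at $x=0$ is $1$. Subtracting the unconstrained minimum from the last two values proves (4.3). □

**Theorem 4.3.** *Fix $\beta,\chi>1$ and a $(k,L)$-method. For each of the following statements there is a problem satisfying (1.3), with $m,n=O(k+L)$ and $\operatorname{err}(0)>0$, on which it holds for the output $x$.*

(a) $\operatorname{err}(x)\ge e^{-\Phi(k,L)}\|b\|_{W^{-1}}$.

(b) *For a prescribed $\zeta>0$, and even if the method is also given $W^{-1}b$,*

$$\operatorname{err}(x)\ge\frac{\operatorname{err}(0)}{\sqrt{1+\zeta}\,\cosh\Phi(k,L)}.$$

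(c) *$A=\binom IP$ with $\|P\|_2\le\sqrt{\chi-1}$, and $\operatorname{err}(x)\ge e^{-\Phi(k,L+k+1)}\|b\|_{W^{-1}}$.*

(d) $\operatorname{err}(x)\ge\operatorname{err}(0)$.

**Proof.** We take the direct sum of each problem below with an auxiliary problem. The latter has the matrix $\binom I0$ of size $2N\times N$, where $N=2(k+2L)+2$, the weight $I$ and the right-hand side $0$. Auxiliary components of $x$ can only increase the error.

*Parts* (a) *and* (b). Use the model problem. Let $X_t$ be spanned by the coordinates $x_0,\dots,x_{t-1}$ and the auxiliary unknowns. Let $Y_t$ be spanned by the leading row, blocks $1,\dots,t$ and the auxiliary rows. Then

$$AX_t\subset Y_t,\qquad A^{\mathrm T}Y_t\subset X_{t+1},\qquad WY_t\subset Y_t\ \text{ if }t\text{ is a cut}.\tag{4.5}$$

Take $\mathcal H^1=\mathbb R^n$, $\mathcal H^2=\mathbb R^m$ and $\mathcal S_t=X_t\oplus Y_t$.

While the method runs, we keep a level $t$, a set of cuts and an orthogonal map $O=\operatorname{diag}(O_1,O_2)$ fixing $b$. The *current problem* is $(O_2^{\mathrm T}AO_1,\ O_2^{\mathrm T}WO_2,\ b)$. Initially $t=0$, the cuts are $0$ and $L$, and $O=I$. We maintain two properties:

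- all answers given so far are correct for the current problem;
- the images under $O$ of all submitted vectors and all answers lie in $\mathcal S_t$.

When the method submits a vector $v$, we proceed as follows.

1. Lemma 4.1 provides a map $O'$ which fixes $b$ and the images of all earlier vectors and answers, and sends $Ov$ into $\mathcal S_t$. The lemma applies because fewer than $N$ vectors must be fixed. Replace $O$ by $O'O$. The earlier images are unchanged, so the earlier answers remain correct.
2. If the product is with $W$ and $t$ is not yet a cut, make it one. This changes $W$ only on the segment being divided. Each vector previously multiplied by $W$ has its image in $Y_{t'}$ for a cut $t'<t$, and this image vanishes on that segment. So the earlier answers again remain correct.
3. Answer according to the current problem. If the product is with $A^{\mathrm T}$, increase $t$ by one. By (4.5), the image of the answer lies in $\mathcal S_t$.

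The level never exceeds $L$. Applying step 1 to the output as well, we obtain $O_1x\in X_L$, so Lemma 4.2 applies to $O_1x$. There are at most $k+1$ segments and their lengths add up to $L$. Hence $\Theta\le\Phi(k,L)$.

For $\zeta=1$, (4.3) gives $\operatorname{err}(x)^2\ge(1-\sigma)/(1+\sigma)=e^{-2\Theta}$. Since $\|b\|_{W^{-1}}=1$, this proves (a). For general $\zeta$,

$$\frac{\operatorname{err}(x)^2}{\operatorname{err}(0)^2}\ge\frac{1-\sigma^2}{1+\zeta\sigma}\ge\frac1{(1+\zeta)\cosh^2\Theta}.$$

Every current problem has $W^{-1}b=b$, so this vector may be supplied in advance. This proves (b).

*Part* (c). Use the model problem with $L'=L+k+1$ blocks. Write $A=V+P$, where $P$ retains the third row of each block (4.1) and $V$ retains all other rows. Then $V^{\mathrm T}V=I$, $V^{\mathrm T}P=0$ and $\|P\|_2\le\alpha$, as in (4.2). In an orthonormal basis of $\mathbb R^m$ which begins with the columns of $V$, the matrix $A$ has the required form. Products with $A$ and $A^{\mathrm T}$ then amount to products with $P$ and $P^{\mathrm T}$.

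Take $\mathcal H=\mathbb R^m$ and $\mathcal H^1=\operatorname{range}V$, identified with $\mathbb R^n$ through $V$. The current problem is now $(O^{\mathrm T}AO_1,\ O^{\mathrm T}WO,\ b)$, which keeps the identity block. For $1\le t\le L'$, let $\mathcal S_t$ be $Y_t$ without the second row of block $t$.

We have $VX_t\subset\mathcal S_t$ and $V^{\mathrm T}\mathcal S_t\subset X_t$. Thus $\mathcal S_t$ is split and $\mathcal S_t\cap\mathcal H^1=VX_t$. Also $PX_t\subset\mathcal S_t$ and, for $t<L'$,

$$P^{\mathrm T}\mathcal S_t\subset X_{t+1},\qquad W\mathcal S_t\subset Y_t\subset\mathcal S_{t+1}\ \text{ if }t\text{ is a cut}.$$

Run steps 1–3 from $t=1$, increasing $t$ after each product with $P^{\mathrm T}$ or $W$. The level never exceeds $L'$, and there are at most $k+1$ segments. Lemma 4.2 with $\zeta=1$ proves (c).

*Part* (d). Let $W$ be an irreducible tridiagonal matrix of order $k+2$ with $I\preceq W\preceq\beta I$. Let $b$ be the first unit vector and let $A$ be the last one. The corner entry of $W^{-1}$ is nonzero, so $x^*\ne0$.

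With $\mathcal H$ as in (a), let $\mathcal S_t$ be spanned by the first $t+1$ rows and all auxiliary rows and unknowns. For $t\le k$, products with $A$ and $A^{\mathrm T}$ stay in $\mathcal S_t$, and products with $W$ lie in $\mathcal S_{t+1}$. Apply step 1 to each submitted vector, increasing $t$ after each product with $W$, and finally to the output. Then $O_1x$ has only auxiliary components, which proves (d). □

Part (d) shows that no $(k,L)$-method guarantees a reduction relative to $\operatorname{err}(0)$ alone. This is why (3.2) contains $\mathcal E$ and (1.6) is relative to the initial residual.

**Corollary 4.4.** *The inequalities (1.6) hold. If $W^{-1}b$ is given and $L=(k+1)\ell$ for an integer $\ell$, then the best worst-case value of $\operatorname{err}(x)/\operatorname{err}(0)$ among $(k,L)$-methods, under (1.3), is exactly*

$$\frac1{\cosh((k+1)F(\ell))}.$$

**Proof.** Theorems 3.5 and 4.3(a) give (1.6). For the second assertion, start the Chebyshev form from $x=0$ and $r=W^{-1}b$. Then $g=0$, so $k+1$ steps fit within the budgets, and Theorem 3.4 gives the upper bound. By Lemma 3.1, $\Phi(k,L)=(k+1)F(\ell)$. The lower bound follows from Theorem 4.3(b) as $\zeta\to0$. □

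**Corollary 4.5.** *Charge a $(k,L)$-method the cost $ck+L$, where $c>0$. For fixed $\beta,\chi,c$, the least cost of guaranteeing $\operatorname{err}(x)\le\epsilon\|b\|_{W^{-1}}$ under (1.3) is*

$$\Gamma\ln\frac1\epsilon+O(1)\quad(\epsilon\to0),\qquad \Gamma=\min_{\ell=1,2,\dots}\frac{c+\ell}{F(\ell)}.$$

*The value $\ell=1$ is optimal if and only if $(c+1)F(2)\le(c+2)F(1)$.*

**Proof.** The minimum exists because $F$ is bounded. From $F(\ell)\le(c+\ell)/\Gamma$ we get $\Gamma\,\Phi(k,L)\le c(k+1)+L$, so Theorem 4.3(a) gives the lower bound. For the upper bound, take a minimizing $\ell$ and apply Theorem 3.5 with $k+1=\lceil\ln(18/\epsilon)/F(\ell)\rceil$ and $L=(k+1)\ell$.

The last condition is necessary by comparison with $\ell=2$. If it holds, concavity gives

$$F(\ell)\le F(1)+(\ell-1)\big(F(2)-F(1)\big)\le\frac{c+\ell}{c+1}F(1),$$

so it is also sufficient. □

## 5. Remarks and conclusions

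The rate in (1.2) corresponds to the cost $(c+1)/F(1)$ per unit of $\ln(1/\epsilon)$. Fix $\beta$ and $c$, and let $\chi\to\infty$. Then $F(\ell)/F(1)\to\ell$ for each $\ell$, while always $F(\ell)\le\ell F(1)$. Hence the best $\ell$ improves on that cost by a factor tending to $c+1$.

For large $\beta$ and $\chi$, Theorem 2 of [13] gives an exponent of about $0.11/\sqrt\beta$ per step for the error in $r$, with $\ell=\lceil\sqrt\chi\,\rceil$. At the same cost, $F(\ell)$ is about $2\tanh(1)/\sqrt\beta\approx1.52/\sqrt\beta$. Their result covers nonquadratic objectives, which ours does not.

By (1.6), the least numbers of products of the two kinds, taken separately, are asymptotic to $\theta^{-1}\ln(1/\epsilon)$ and $F(1)^{-1}\ln(1/\epsilon)$. No deterministic method attains both, because $F(\ell)<\theta$ for every finite $\ell$. More precisely, let $k$ and $L$ be $a$ and $a'$ times these numbers. Letting first $\epsilon\to0$ and then $\beta,\chi\to\infty$ in (1.5), we obtain

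$$\frac{\Phi(k,L)}{\ln(1/\epsilon)}\longrightarrow a\tanh\frac{a'}a.$$

The limiting boundary of the attainable budgets is therefore $a\tanh(a'/a)=1$. The smallest common overhead is $a=a'=\coth1\approx1.313$. Since $k/L\to0$ in this limit, Theorem 4.3(c) gives the same boundary for the matrices $A=\binom IP$ of [15].

Algorithm 2.1 needs bounds for the spectrum of $W$, which Algorithm 1.1 does not. When $A_1$ and $\alpha>0$ are available, the exponent $F(\ell)$ with $\chi=1+\alpha^2$ can be obtained without these bounds, at the price of a larger constant. Put $E=Z^{\mathrm T}WZ$ and precondition step 2 of Algorithm 1.1 by $\varphi_\ell(Z^{\mathrm T}Z)$. Since $Z^{\mathrm T}Z\preceq E\preceq\beta Z^{\mathrm T}Z$, the condition number is at most $\beta\coth^2(\ell\tau)$.

If $y^*$ solves the reduced system, step 3 gives $b-Ax-WZy=\binom0{E(y^*-y)}$. The vector $WZy$ is $W^{-1}$-orthogonal to $\operatorname{range}A$. Therefore

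$$\operatorname{err}(x^{(s)})\le\|E(y^*-y^{(s)})\|_2\le\sqrt{\beta\chi}\,\|y^*-y^{(s)}\|_E\le\frac{\sqrt{\beta\chi}\;\|b-Ax^*\|_{W^{-1}}}{\cosh(sF(\ell))}.$$

For $\ell=1$ this is a valid bound for Algorithm 1.1 itself. Thus the geometric rate claimed in [15] is correct, although the inequality (1.2) is not.

The function $\mathcal E^2$ is the quadratic form of Bramble and Pasciak [1], with $M$ as the approximate inverse of $W$; see [5] for a recent account of their method. Their iteration corrects $r$ along $Mg$. The dilation leads instead to a correction along $g$, so that one product with $W$ per step suffices.

All results assume exact arithmetic and positive definite $W$. The lower bounds concern deterministic methods and dimensions which grow with the budgets. They do not exclude faster convergence for small $n$, or for methods which use the entries of the matrices.
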